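\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\VL}{V^{\mathcal L}}
\newcommand{\VR}{V^{\mathcal R}}
\newcommand{\Vi}{V^{inf}}
\newcommand{\Va}{V^{all}}
\newcommand{\Vl}{V^{low}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[On discount functions and Lipschitz continuity]{On Discount Functions for which Controllability\\ Makes Finite Value Functions Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study infinite-horizon problems for autonomous systems with a compact control set and with zero in the interior of every convexified velocity set. The running cost is $\rho(t)g(x,u)$, where $\rho$ is positive, nonincreasing, integrable and $C^1$, and $g$ is continuous, of arbitrary growth. For exponential $\rho$, Khlopin proved that a finite value function is locally Lipschitz continuous. We find all $\rho$ for which this stays true, both for the limit of finite-horizon values and for the value defined by the Lebesgue integral. In each case the criterion is an integro-differential equation for $\rho$.

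For the Lebesgue value, a mixture of two exponentials is admissible, while every mixture of three or more, hyperbolic discounting included, allows a smooth problem with a finite discontinuous value. For the limit of finite-horizon values, every nonincreasing discount rate is admissible. A bounded rate without a limit is admissible in neither case.
\end{abstract}

\maketitle

\section{Introduction}

Lipschitz continuity of the value function is a standard route to the normal form of the Pontryagin Maximum Principle on an infinite horizon \cite{CF,Kh,Sa}. For time-dependent data, it is usually derived from integrable bounds on the running cost and on its Lipschitz constants \cite{BLS,CF,Sa}. For a variable discount rate on a finite horizon, see \cite{RZ}.

Khlopin \cite[Theorem 6.1, Corollary 6.3]{Kh} showed that controllability can replace all such bounds. If zero is interior to the convexified velocity sets, a finite value function of the form $R(t)S(x)$, with $R$ positive and locally Lipschitz, is locally Lipschitz continuous. This form is supplied by exponential discounting \cite[Example 7.1]{Kh}. It is lost for the other discount functions used in economics, such as hyperbolic ones \cite{LP}, mixtures of exponentials \cite{We}, and pseudo-exponential ones \cite{EP}.

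We determine how far this result extends within the class of positive, nonincreasing, integrable $C^1$ discount functions. We obtain necessary and sufficient conditions for two of the value functions of \cite{Kh}: the limit $\Va$ of finite-horizon values, which corresponds to agreeable optimality, and the value $\VL$, which corresponds to classical optimality (Theorems~\ref{thM} and~\ref{thE}). Whenever a condition fails, we construct a smooth counterexample in the plane. It is known that the interpretation of the improper integral can change the solution of a problem \cite{LPW}. Here it changes the class of admissible discount functions: all mixtures of exponentials are admissible for $\Va$, but only mixtures of at most two are admissible for $\VL$.

For the other two value functions of \cite{Kh} that we consider, $\Vi$ and $\VR$, we give necessary conditions and sufficient conditions, but not a full characterization. They settle all mixtures of exponentials and all bounded rates without a limit.

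The next two sections contain the definitions, the results, and a duality lemma. Sections~\ref{suff} and~\ref{nec} prove sufficiency and necessity. Section~\ref{cors} treats mixtures and oscillating rates, and Section~\ref{exs} gives explicit examples.

\section{Problem Statement and Definitions}

{\bf The control problem.}
A \emph{discount function} is a positive, nonincreasing, integrable function $\rho\in C^1(\Rp)$ with $\rho(0)=1$. Its \emph{rate} is $r=-\rho'/\rho$. Consider the problem
\begin{gather*}
\text{Minimize }\int_t^{\infty}\rho(s)\,g(x,u)\,ds\\
\text{subject to }\dot x=f(x,u),\quad u\in P,\quad x\in\R^m.
\end{gather*}
Throughout, $P$ is a compact metric space and controls are measurable. The maps $f,g$ are continuous, and $f$ is locally Lipschitz in $x$ and has sublinear growth, uniformly in $u$. We also always assume that
\begin{equation}\label{petrov}
0\in\operatorname{int}\operatorname{conv}f(x,P)\qquad\forall x\in\R^m.
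\end{equation}
By a \emph{planar problem} we mean one with the dynamics
\begin{equation}\label{planar}
\dot x=u,\quad \dot y=v,\quad |u|+|v|\le1,\quad (x,y)\in\R^2,
\end{equation}
and with a $C^\infty$ cost $g$ that is affine in the control.

{\bf Value functions.}
Let $J(t,x;u,T)$ be the cost on $[t,T]$ of the motion generated by $u$ from $(t,x)$. Set
\begin{gather*}
V^T(t,x)=\inf_uJ(t,x;u,T),\qquad \Vl(t,x)=\liminf_{T\to\infty}V^T(t,x),\\
\Vi(t,x)=\inf_u\liminf_{T\to\infty}J(t,x;u,T).
\end{gather*}
If $V^T$ converges pointwise as $T\to\infty$, its limit is denoted by $\Va$. Further, $\VR(t,x)$ is the infimum of $\lim_TJ(t,x;u,T)$ over the controls for which this limit exists and is finite. The value $\VL(t,x)$ is the same infimum over the controls with a summable integrand. Thus,
\begin{equation}\label{order}
\Vl\le\Vi\le\VR\le\VL,\qquad\limsup_{T\to\infty}V^T\le\VL.
\end{equation}

\begin{definition}
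Let $\V$ be one of $\Va,\Vi,\VR,\VL$. A discount function is \emph{regular for} $\V$ if, in every dimension and in every problem as above, $\V$ is locally Lipschitz on $\Rp\times\R^m$ whenever it is defined and finite everywhere.
\end{definition}

{\bf Two conditions on the discount function.}
All measures are nonnegative Borel measures, and $|\mu|$ is the total mass of $\mu$.

\begin{definition}
We say that $\rho$ satisfies (M) if, for almost all $s\ge s_0$,
\begin{equation}\label{eq}
\rho'(s)+\int\big[\rho(s+\sigma)-\rho(s)\big]\nu(d\sigma)+\int\rho(s+\sigma)\,\mu_s(d\sigma)=c\rho(s)
\end{equation}
for some data of the following kind:
\begin{itemize}
\item real numbers $c$ and $s_0\ge N\ge0$;
\item a measure $\nu$ on $(0,1]$ with $\int\sigma\,d\nu<\infty$;
\item finite measures $\mu_s$ $(s\ge s_0)$ on $[-N,\infty)$ with $\mu_{s'}\le\mu_s$ for $s'\ge s$.
\end{itemize}
We say that $\rho$ satisfies (E) if, in addition, $\mu_s$ can be chosen independent of $s$.
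\end{definition}

Condition (E) says that, on a half-line, $\rho$ is an eigenfunction of the generator of a L\'evy process with unit drift. Condition (M) lets a finite part of the kernel decrease with time. For instance, every nonincreasing rate satisfies (M), with $\nu=0$, $c=0$, $\mu_s=r(s)\delta_0$.

\section{Necessary and Sufficient Conditions in Terms of the Discount Function}

{\bf The results.} In all statements, $\rho$ is a discount function.

\begin{theorem}\label{thM}
The function $\rho$ is regular for $\Va$ if and only if it satisfies {\rm(M)}.

If {\rm(M)} fails, there is a planar problem in which $\Va$ exists, the functions $\Va,\Vi,\VR,\VL$ are finite and equal everywhere, and their restriction to $t=0$ is not locally Lipschitz.
\end{theorem}

\begin{theorem}\label{thE}
The function $\rho$ is regular for $\VL$ if and only if it satisfies {\rm(E)}. If $r$ is monotone and bounded, the same is true for $\VR$.

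Whenever {\rm(E)} fails, there is a planar problem in which $\VR$ and $\VL$ are finite and their restrictions to $t=0$ are not locally Lipschitz.
\end{theorem}

\begin{theorem}\label{thD}
Let $r$ be nonincreasing. If $\Vi$ is finite everywhere, then $\Vl,\Vi,\VR,\VL$ are finite and locally Lipschitz. In particular, $\rho$ is regular for $\Vi$ and $\Va$.
\end{theorem}

\begin{corollary}\label{mix}
Let $\rho(t)=\int e^{-\lambda t}\,\Pi(d\lambda)$ for a probability measure $\Pi$ on $(0,\infty)$. Then $\rho$ is regular for $\Vi$ and $\Va$. If the support of $\Pi$ has at most two points, $\rho$ is also regular for $\VR$ and $\VL$. Otherwise, there is a planar problem in which $\VR$ and $\VL$ are finite and their restrictions to $t=0$ are discontinuous.
\end{corollary}

The last case includes the hyperbolic functions $(1+t)^{-k}$, $k>1$.

\begin{corollary}\label{osc}
If $r$ is bounded and has no limit at infinity, then {\rm(M)} fails. Hence $\rho$ is regular for none of $\Va,\Vi,\VR,\VL$.
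\end{corollary}

{\bf A dual form of the conditions.}
Fix $s_0\ge N\ge0$. For a bounded measurable $\gamma$ with compact support in $[s_0,\infty)$ and for $\sigma\ge-N$, set
\[
G_\gamma(s,\sigma)=\int_{s_0}^s\rho(\xi+\sigma)\gamma(\xi)\,d\xi,\qquad\Phi_\gamma(\sigma)=G_\gamma(\infty,\sigma).
\]
So $\Phi_\gamma(\sigma)$ is the present value of the stream of costs $\gamma$, postponed by $\sigma$. Let $p_E(\gamma)$ be the least $p\ge0$ such that
\begin{gather}
\Phi_\gamma(0)\le p,\qquad\Phi_\gamma(\sigma)\ge\Phi_\gamma(0)-p\sigma\quad\forall\sigma\in[0,1],\label{p1}\\
\Phi_\gamma(\sigma)\ge-p\quad\forall\sigma\ge-N.\label{p2}
\end{gather}
Define $p_M(\gamma)$ in the same way, with \eqref{p2} strengthened to
\[
G_\gamma(s,\sigma)\ge-p\quad\forall s\ge s_0,\ \sigma\ge-N.
\]

\begin{lemma}\label{dual}
Let $X$ stand for $E$ or $M$.
\begin{enumerate}
\item If {\rm(X)} holds with $N,s_0$, there is $C>0$ such that $\Phi_\gamma'(0)\le Cp_X(\gamma)$ for all $\gamma$ as above.
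\item If {\rm(X)} fails, then for all $s_0\ge N\ge0$ and $\eps,C>0$ there is $\gamma\in C_c^\infty((s_0,\infty))$ with $p_X(\gamma)\le\eps$ and $\Phi_\gamma'(0)\ge C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $p=p_X(\gamma)$. Multiplying \eqref{eq} by $\gamma(s)$ and integrating, we get
\[
\Phi_\gamma'(0)=c\Phi_\gamma(0)-\int[\Phi_\gamma(\sigma)-\Phi_\gamma(0)]\,d\nu-I,
\]
where $I=\int\gamma(s)\int\rho(s+\sigma)\,\mu_s(d\sigma)\,ds$. The first two terms contribute at most $(|c|+\int\sigma\,d\nu)p$. It remains to show that $I\ge-p|\mu_{s_0}|$.

For $X=E$ this follows from $I=\int\Phi_\gamma\,d\mu_{s_0}$. For $X=M$, take a partition $s_0<\dots<s_k$ of an interval containing the support of $\gamma$, and replace $\mu_s$ by $\mu_{s_j}$ on $[s_j,s_{j+1})$. This changes $I$ by at most $\|\gamma\|_\infty|\mu_{s_0}|$ times the mesh. After summation by parts, the new integral is
\[
\sum_{j=1}^{k-1}\int G_\gamma(s_j,\cdot)\,d(\mu_{s_{j-1}}-\mu_{s_j})+\int G_\gamma(s_k,\cdot)\,d\mu_{s_{k-1}}\ge-p|\mu_{s_0}|.
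\]
Now let the mesh tend to zero.

(2) Suppose that no such $\gamma$ exists. By homogeneity, $\Phi_\gamma'(0)\le(C/\eps)p_X(\gamma)$ on $C_c^\infty((s_0,\infty))$. Let
\[
Y=[s_0,\infty]\times[-N,\infty]\ \text{ if }X=M,\qquad Y=\{\infty\}\times[-N,\infty]\ \text{ if }X=E.
\]
Let $Q$ be the disjoint union of a point $*$, the interval $[0,1]$, and $Y$. Define $F_\gamma\in C(Q)$ by
\[
F_\gamma(*)=\Phi_\gamma(0),\quad F_\gamma(\sigma)=\frac{\Phi_\gamma(0)-\Phi_\gamma(\sigma)}{\sigma},\quad F_\gamma(s,\sigma)=-G_\gamma(s,\sigma),
\]
with $F_\gamma(0)=-\Phi'_\gamma(0)$ and $F_\gamma(s,\infty)=0$. Then $p_X(\gamma)=\max_QF_\gamma$.

By the Hahn--Banach theorem, $F_\gamma\mapsto\Phi'_\gamma(0)$ extends to a linear functional on $C(Q)$ dominated by $(C/\eps)\max_Q$. Such a functional is positive, so it is given by a finite measure $\mathfrak m$ on $Q$. Divide $\mathfrak m$ by $1+\mathfrak m(\{0\})$ and keep the same notation. Then
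\[
\Phi_\gamma'(0)=\mathfrak m(\{*\})\Phi_\gamma(0)-\int_{(0,1]}\frac{\Phi_\gamma(\sigma)-\Phi_\gamma(0)}\sigma\,d\mathfrak m-\int_YG_\gamma\,d\mathfrak m.
\]
Since $\gamma$ is arbitrary, Fubini's theorem gives \eqref{eq} with $c=\mathfrak m(\{*\})$, $\nu=\sigma^{-1}\mathfrak m|_{(0,1]}$, and $\mu_s(A)=\mathfrak m\big(Y\cap([s,\infty]\times A)\big)$. So (X) holds, a contradiction.
\end{proof}

\section{On Sufficiency}\label{suff}

{\bf Consequences of controllability.}
The first lemma is a form of Petrov's classical result, see \cite[Chapter IV]{BC}. We need the time of transfer to be prescribed exactly.

\begin{lemma}\label{join}
For each closed ball $B$ there are $L,M>0$ and a compact set $B'$ with the following property. If $x,x'\in B$, $h>0$, and $h\ge L|x-x'|$, some motion in $B'$ joins $x$ to $x'$ in time $h$. Its cost is at most $M\min\{h,1\}$, whatever the starting time.
\end{lemma}

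\begin{proof}
Fix $x_0\in B$. By \eqref{petrov}, there are $\eps>0$, $u_1,\dots,u_k\in P$, and convex weights $w_i(v)$, continuous on $\{|v|\le2\eps\}$, with $\sum_iw_i(v)f(x_0,u_i)=v$. Start at $x$ and apply the controls $u_i$ in turn, for the times $hw_i(v)$. For $x$ near $x_0$ and small $h$, the endpoint is $x+h(v+e(v))$, where $e$ is continuous and $|e|\le\eps$. If $|x'-x|\le\eps h$, the map $v\mapsto(x'-x)/h-e(v)$ has a fixed point by Brouwer's theorem, so $x'$ is reached.

By compactness, one $\eps$ and one upper bound on $h$ serve for all $x\in B$. For larger $h$, divide the segment $[x,x']$ and the time into equal parts. All these motions stay in one compact set $B'$, and they cost at most $\max_{B'\times P}|g|\cdot\min\{h,\|\rho\|_1\}$.
\end{proof}

Set $W(t,x)=\inf_{T\ge t}V^T(t,x)\le0$. Let $\V$ be any of $W,\Vl,\Vi,\VR,\VL$. Concatenation of controls gives, for $x,x',h$ as in the lemma,
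\begin{equation}\label{back}
\V(t,x)\le\V(t+h,x')+M\min\{h,1\}.
\end{equation}
Repeating a loop forever shows that $\V$ is bounded above on $\Rp\times B$. By \eqref{back}, a finite $\V$ is Lipschitz on $\Rp\times B$ as soon as, for some $\Lambda>0$,
\begin{equation}\label{goal}
\V(t+h,x)\le\V(t,x)+\Lambda h\qquad\forall t\ge0,\ x\in B,\ h\in(0,1/\Lambda].
\end{equation}

\begin{lemma}\label{bound}
If $\V\in\{W,\VR,\VL\}$ is finite everywhere, it is bounded on $\Rp\times B$ for each closed ball $B$.
\end{lemma}

\begin{proof}
Take a finite $1/L$-net $\{x_i\}$ in $B$. For $t\ge1$ and $x\in B$, \eqref{back} gives $\V(t,x)\ge\min_i\V(0,x_i)-M$. Let the ball $B''$ contain all motions from $B$ of duration at most $1$. For $t<1$ and $x\in B$,
\[
\V(t,x)\ge-\max_{B''\times P}|g|+\min\Big\{0,\inf_{B''}\V(1,\cdot)\Big\}.
\]
The right side is finite by the first case, applied to $B''$.
\end{proof}

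{\bf Postponing a motion.}
Parametrize a motion by the elapsed time $\xi\ge0$. Set $\gamma(\xi)=g(x(\xi),u(\xi))$ and
\[
\Psi_S(\tau)=\int_0^S\rho(\tau+\xi)\gamma(\xi)\,d\xi.
\]
This is the cost of following the motion for the time $S$, starting at the moment $\tau$.

\begin{lemma}\label{delay}
Let {\rm(X)} hold with $N,s_0$. For each $M\ge1$ there is $\Lambda$ with the following property. Let $t\ge0$, $S\ge s_0$, $\Psi_S(t)\le M$, and $|\gamma|\le M$ on $[0,s_0]$. Assume that
\begin{equation}\label{tail}
\int_{s_0}^s\rho(\tau+\xi)\gamma(\xi)\,d\xi\ge-M\qquad\forall\tau\ge t-N
\end{equation}
holds for $s=S$ in the case {\rm(E)}, and for all $s\in[s_0,S]$ in the case {\rm(M)}. Then for each $h\in(0,1/\Lambda]$ there is $\tau\ge t+h$ such that
\[
M(\tau-t-h)+\Psi_S(\tau)\le\Psi_S(t)+\Lambda h.
\]
\end{lemma}

\begin{proof}
Take $\Lambda>M+CM(2+\|\rho\|_1)$, with $C$ from Lemma~\ref{dual}(1). Let $\ell$ be the continuous function with $\ell(t)=\Psi_S(t)$ that has slope $\Lambda$ on $[t,t+h]$ and slope $-M$ afterwards. If the claim fails, $\Psi_S>\ell$ on $[t+h,\infty)$. Let $\tau_*\in[t,t+h)$ be the last point at which $\Psi_S=\ell$. Then
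\[
\Psi_S(\tau_*)\le M+1,\quad\Psi_S'(\tau_*)\ge\Lambda,\quad\Psi_S(\tau_*+\sigma)\ge\Psi_S(\tau_*)-M\sigma\quad(\sigma\ge0).
\]
Let $\gamma_*(\xi)=\gamma(\xi-\tau_*)$ on $[s_0+\tau_*,S+\tau_*]$, and let $\gamma_*=0$ elsewhere. For $\sigma\ge0$ we have $\Phi_{\gamma_*}(\sigma)=(\Psi_S-\Psi_{s_0})(\tau_*+\sigma)$. Also $|\Psi_{s_0}|\le M\|\rho\|_1$ and $|\Psi'_{s_0}|\le M\|\rho'\|_1=M$. Together with \eqref{tail}, this gives
\[
p_X(\gamma_*)\le M(2+\|\rho\|_1),\qquad\Phi'_{\gamma_*}(0)\ge\Lambda-M,
\]
contrary to Lemma~\ref{dual}(1).
\end{proof}

In the next two proofs, $t\ge0$, $x\in B$, and $\eps\in(0,1)$. The ball $B_1$ contains all motions from $B$ of duration at most $s_0$. The constant $M$ exceeds, by at least $2$, the bound for $|g|$ on $B_1\times P$, the constant $M$ of Lemma~\ref{join}, and the bounds on $\Rp\times B_1$ for the value functions involved.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thM}]
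Assume (M). We show that $\Vl$ is locally Lipschitz if it is finite. In this case $W$ is finite, because $V^T(t,x)$ is bounded for bounded $T$. So Lemma~\ref{bound} applies to $W$.

For arbitrarily large $S$ there is a motion from $x$ with $\Psi_S(t)\le\Vl(t,x)+\eps$. The integral in \eqref{tail} is at least $W(\tau+s_0,x(s_0))\ge-M$. Take $\tau$ from Lemma~\ref{delay}. Starting at $(t+h,x)$, make a loop until the moment $\tau$ and then follow the motion. This gives
\[
V^{\tau+S}(t+h,x)\le\Vl(t,x)+\eps+\Lambda h.
\]
Letting $S\to\infty$ and $\eps\to0$, we obtain \eqref{goal}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thE}]
Assume (E), with $\mu_s=\mu$. If $\mu([-N,0))=0$, we take $N=0$. Let $\V\in\{\VL,\VR\}$ be finite. Choose a motion from $x$, admissible for $\V$ at the starting time $t$, with $\Psi_\infty(t)\le\V(t,x)+\eps$. We claim that
\begin{equation}\label{conv}
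\int_{s_0}^\infty\rho(\tau+\xi)\gamma(\xi)\,d\xi
\end{equation}
converges in the sense required for $\V$, uniformly in $\tau\ge t-N$.

For $\VR$, the rate is assumed monotone and bounded. The ratios $\rho(\tau+\xi)/\rho(t+\xi)$ are then monotone in $\xi$ and uniformly bounded, so Abel's test applies.

For $\VL$, it suffices to show that $\rho(s-N)=O(\rho(s))$. If $N>0$, choose $\eta\in(0,1]$ with $a=\mu([-N,-2\eta])>0$. Integrate \eqref{eq} over $[s,s+\eta]$ and use $\int_s^\infty[\rho(\xi)-\rho(\xi+\sigma)]\,d\xi\le\sigma\rho(s)$ for $\sigma>0$. We get
\[
a\eta\,\rho(s-\eta)\le\Big(|c|+1+\int\sigma\,d\nu\Big)\rho(s),
\]
and iteration proves the claim.

Consequently, \eqref{conv} is at least $\V(\tau+s_0,x(s_0))$. Choose $S$ so that the part of \eqref{conv} beyond $S$ is at most $\eps$ in absolute value for all $\tau\ge t-N$. By Lemma~\ref{bound} and the choice of $M$, Lemma~\ref{delay} applies. A loop followed by the postponed motion yields
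\[
\V(t+h,x)\le M(\tau-t-h)+\Psi_\infty(\tau)\le\V(t,x)+\Lambda h+3\eps.
\]
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thD}]
We use Bonnet's mean value theorem: if $q\ge0$ is nonincreasing, then $\int_0^Sq\varphi=q(0)\int_0^{S'}\varphi$ for some $S'\in[0,S]$.

First we show that $W$ is finite. If $W<-1$ everywhere, we can concatenate infinitely many pieces of cost below $-1$. Their total duration is infinite, since costs are bounded on bounded intervals. This would give $\Vi=-\infty$. So $W$ is finite at some point. By \eqref{back}, $W(t',x)$ is finite for each $x$ and all sufficiently large $t'$. For $t<t'$, the ratio $q(\xi)=\rho(t+\xi)/\rho(t'+\xi)$ is nonincreasing. Hence $\Psi_S(t)=q(0)\Psi_{S'}(t')\ge q(0)W(t',x)$ for every motion from $x$, and $W(t,x)$ is finite.

By Lemma~\ref{bound}, $W\ge-M$ on $\Rp\times B$ for some $M>0$, so the four value functions are finite. Next, $q(\xi)=1-\rho(t+h+\xi)/\rho(t+\xi)$ is nonnegative and nonincreasing, with $q(0)\le r(0)h$. Thus, for every motion from $B$ and every $S$,
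\[
\Psi_S(t+h)-\Psi_S(t)=-q(0)\Psi_{S'}(t)\le Mr(0)h.
\]
Postponement preserves summability and, by Abel's test, convergence. So \eqref{goal} holds for all four functions. Finally, if $\Va$ is finite, so is $\Vi$, by \eqref{order} and the upper bound above.
\end{proof}

\begin{remark}
If $g\ge-M$ with $M\ge0$, then $\Psi_S(t+h)\le\Psi_S(t)+Mh$ for every discount function. So the costs in our counterexamples have to be unbounded below. Also, by Theorem~\ref{thD}, $\Vi$ cannot be finite everywhere in the counterexample of Corollary~\ref{mix}.
\end{remark}

\section{On Necessity}\label{nec}

We place the streams given by Lemma~\ref{dual}(2) on horizontal lanes that accumulate at $y=0$. An exact penalty will make it unprofitable to cross a stream at less than full speed.

{\bf One lane.}
For a motion of \eqref{planar}, call $d(t)=t-x(t)$ its \emph{delay}. Since $\dot d=1-u\ge|\dot y|$, the delay is nondecreasing, and its increment bounds the vertical displacement. Fix a smooth $\zeta:\R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$.

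\begin{lemma}\label{lane}
Let $0<a<b$, $\gamma\in C_c^\infty((a,b))$, $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$, and $\eps>0$. There is $K\ge0$ such that the cost
\begin{equation}\label{gstar}
g_*=\gamma(x)\chi(y)+K\zeta(x-a)(1-u)
\end{equation}
satisfies, for every motion on $[\theta,T]$ with $x(\theta)\ge a$,
\[
\int_\theta^T\rho g_*\,dt\ge\chi(y(\theta))\int_{x(\theta)}^{T-d(\theta)}\rho(\xi+d(\theta))\gamma(\xi)\,d\xi-e.
\]
Here $e=0$ if $d(T)\le2$, and $e=\min\{\eps,\,2\|\gamma\|_\infty\int_\theta^\infty\rho\}$ otherwise.
\end{lemma}

\begin{proof}
Choose $\tau>b+2$ with $2\|\gamma\|_\infty\int_\tau^\infty\rho\le\eps$, and set $\Delta(t)=d(t)-d(\theta)$. The first term on the right is the cost of the straight motion $\bar x(t)=t-d(\theta)$, $\bar y=y(\theta)$. We have $\bar x-x=\Delta$ and $|y-\bar y|\le\Delta$. Hence
\[
|\gamma(x)\chi(y)-\gamma(\bar x)\chi(\bar y)|\le L\min\{\Delta,1\},
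\]
where $L$ depends only on $\gamma$ and $\chi$. Take $K=L\|\rho\|_1/\rho(\tau)$.

Suppose $\theta<\tau$, and let $T'=\min\{T,\tau\}$. On $[\theta,T']$ the discounted integral of the difference is at most $L\|\rho\|_1\min\{\Delta(T'),1\}$. As long as $\Delta\le1$, we have $x\ge a-1$. So the penalty on $[\theta,T']$ is at least $K\rho(\tau)\min\{\Delta(T'),1\}$, which covers this loss.

For $t\ge\max\{\theta,\tau\}$, the difference is at most $2\|\gamma\|_\infty$. If $d(T)\le2$, it is zero, because $\bar x\ge x>b$.
\end{proof}

{\bf Infinitely many lanes.}
For $n\ge1$, take numbers $w_n\in(0,2^{-n-3}]$ and set $\eps_n=w_n/4$, so that $\sum\eps_n\le1/32$. Let $\chi_n:\R\to[0,1]$ be smooth, equal to $1$ for $|y-2^{-n}|\le w_n$, and supported in $|y-2^{-n}|<2w_n$. Then
\begin{equation}\label{gaps}
\begin{aligned}
\operatorname{dist}(2^{-n},\operatorname{supp}\chi_k)&\ge2^{-k-2}&&(k\ne n),\\
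\operatorname{dist}(\operatorname{supp}\chi_j,\operatorname{supp}\chi_k)&\ge2^{-j-3}&&(j<k).
\end{aligned}
\end{equation}
Take $\gamma_n\in C_c^\infty((a_n,b_n))$ with $a_n>n+2$ and $a_{n+1}>b_n+2$. Write $G_n,\Phi_n$ for $G_{\gamma_n},\Phi_{\gamma_n}$. Let $g_n$ be the cost \eqref{gstar} for these data. Fix a smooth $K_0$, bounded on $(-\infty,0]$, with $K_0(x)\ge1/\rho(\max\{x,0\}+2)$. The locally finite sum
\begin{equation}\label{cost}
g=K_0(x)(1-u)+\sum_ng_n
\end{equation}
defines a planar problem. The control $(1,0)$ shows that $\VL<+\infty$.

Consider a motion from $(t_0,x_0,y_0)$. For $a_n>x_0$, let $\theta_n\le\infty$ be the first moment at which $x=a_n$. If it is finite, set $d_n=d(\theta_n)$ and $\chi_n^*=\chi_n(y(\theta_n))$. Before $\theta_n$ we have $g_n\ge0$. So Lemma~\ref{lane} bounds the cost $J(T)$ on $[t_0,T]$ as follows:
\begin{equation}\label{main}
J(T)\ge\int_{t_0}^T\rho K_0\dot d\,dt+\sum_{\theta_n\le T}\big[\chi_n^*G_n(T-d_n,d_n)-e_n\big]-C(x_0).
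\end{equation}
Here $0\le e_n\le\eps_n$, all $e_n$ vanish if $d(T)\le2$, and $C(x_0)=\|\rho\|_1\sum_{a_n\le x_0}\|\gamma_n\|_\infty$.

Call $T$ \emph{good} if $T-d_n\ge b_n$ for all $n$ in the sum. At a good moment, $G_n(T-d_n,d_n)=\Phi_n(d_n)$. Every motion has arbitrarily large good moments. Indeed, if $x$ is bounded above, only finitely many $n$ occur and all large $T$ are good. Otherwise, the first moment at which $x=b_j$ is good for all large $j$.

\begin{proof}[Proof of necessity in Theorems~\ref{thM} and~\ref{thE}]
Suppose that (X) fails. The number $\Gamma_k=\sup\{|g|:x\le b_k\}$ is finite and depends only on the first $k$ lanes. Put $\Gamma_0=0$. Choose the lanes by induction. First take $w_n$ with $w_n\Gamma_{n-1}\le2^{-n}$, then take $a_n$. Then apply Lemma~\ref{dual}(2) with $N=n$, $s_0=a_n$ to obtain $\gamma_n$ with
\[
p_X(\gamma_n)\le\eps_n,\qquad\Phi_n'(0)\ge n.
\]
In Steps 1 and 2, $T$ is a good moment if $X=E$, and an arbitrary moment if $X=M$.

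\emph{Step 1: finiteness.} Since $d_n\ge d(t_0)$, each term of the sum in \eqref{main} with $n\ge-d(t_0)$ is at least $-2\eps_n$. The remaining terms are finitely many, and each is bounded. So $J(T)$ has a lower bound depending only on the initial point. Hence $\VR$ and $\VL$ are finite. If $X=M$, so are $\Vl$ and $\Vi$.

\emph{Step 2: the value at the entrance of a lane.} Fix $n$. The function $\varphi(\sigma)=\Phi_n(\sigma)+3\sigma/4$ increases near $0$. By \eqref{p1}, $\varphi(\sigma)\ge\varphi(0)+\sigma/2$ on $[0,1]$. Thus, for all sufficiently small $h\in[0,1/2]$,
\begin{equation}\label{small}
\Phi_n(h)\le2\eps_n,\qquad\Phi_n(\sigma)+\tfrac34(\sigma-h)\ge\Phi_n(h)\quad\forall\sigma\in[h,1].
\end{equation}
Start from $(-h,2^{-n})$ at time $0$. The control $(1,0)$ costs $\Phi_n(h)$. We claim that $J(T)\ge\Phi_n(h)$ for every motion, if $T\ge b_n+2$.

Set $\Delta=d(T)-h$. While $d\le2$, we have $\rho(t)K_0(x(t))\ge1$. So the integral in \eqref{main} is at least $\min\{\Delta,1\}$. If $\Delta>1$, then $J(T)\ge1-2\sum\eps_k>2\eps_n$.

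Let $\Delta\le1$. Then all $e_k$ vanish and $x(T)\ge b_n$. By \eqref{gaps}, $\chi_k^*\neq0$ with $k\ne n$ requires $2^{-k}\le4\Delta$. The sum of $\eps_k\le2^{-k-5}$ over these $k$ is at most $\Delta/4$. Therefore,
\[
J(T)\ge\tfrac34\Delta+\chi_n^*\Phi_n(d_n).
\]
If $\Delta\ge w_n$, this is at least $3\eps_n-\eps_n\ge\Phi_n(h)$. If $\Delta<w_n$, then $\chi_n^*=1$ and $h\le d_n\le h+\Delta\le1$, so the claim follows from \eqref{small}.

Thus $\V(0,(-h,2^{-n}))=\Phi_n(h)$ for small $h\ge0$ and for each value function found finite in Step 1. Since $\Phi_n'(0)\ge n$, the function $\V(0,\cdot)$ is not Lipschitz near the origin. This completes the case $X=E$.

\emph{Step 3: equality of the values for $X=M$.} By \eqref{order}, it suffices to show that $\VL\le\Vl$. Fix an initial point, and take $k\ge-d(t_0)$ with $b_k>x_0$. Consider any motion on $[t_0,T]$. If it stays in $\{x<b_k\}$, continue it by the zero control. This gives $\VL\le J(T)+\Gamma_k\int_T^\infty\rho$ at the initial point.

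Otherwise, let $\theta\ge b_k+d(t_0)$ be the first moment at which $x=b_k$. Apply Lemma~\ref{lane} from the moment $\theta$ for the lanes $j\le k$, and from $\theta_j$ for $j>k$. The cost on $[\theta,T]$ is at least $-\alpha_k$, where
\[
\alpha_k=\sum_{j\le k}\min\Big\{\eps_j,\ 2\|\gamma_j\|_\infty\int_{b_k+d(t_0)}^\infty\rho\Big\}+2\sum_{j>k}\eps_j.
\]
By dominated convergence, $\alpha_k\to0$. Now change the motion after $\theta$. If $y(\theta)\in\operatorname{supp}\chi_j$ for some $j>k$, move vertically at unit speed to the nearer of the levels $2^{-j}\pm2w_j$. This costs at most $2w_j\Gamma_k\le2^{-k}$. Then use the control $(1,0)$, which costs nothing. Hence $\VL\le J(T)+\alpha_k+2^{-k}$.

In both cases, take the infimum over the motions. Letting $T\to\infty$ and then $k\to\infty$ gives $\VL\le\Vl$.
\end{proof}

\section{On Mixtures of Exponentials and Oscillating Rates}\label{cors}

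\begin{proof}[Proof of Corollary~\ref{mix}]
A mixture of exponentials is log-convex, so $r$ is nonincreasing and bounded. Theorem~\ref{thD} gives the first assertion.

A single exponential satisfies (E) with $\nu=\mu=0$. For two rates $\lambda_1<\lambda_2$, take $\nu=0$ and $\mu=a\delta_{-1}$ with $a=(\lambda_2-\lambda_1)/(e^{\lambda_2}-e^{\lambda_1})$. The numbers $ae^{\lambda_i}-\lambda_i$ coincide, so (E) holds and Theorem~\ref{thE} applies.

Now let the support of $\Pi$ contain three points. We use \eqref{cost} with $w_n=2^{-n-3}$. Put $I_n=(-2^{-n-3},0)$ and $\sigma_n=-2^{-n-4}$. Let $\omega_n:[-n,\infty]\to[\eps_n,1]$ be continuous, equal to $\eps_n$ outside $I_n$, and equal to $1$ at $\sigma_n$. We claim that for any $a_n>n+2$ there is $\gamma_n\in C_c^\infty((a_n,\infty))$ with
\begin{equation}\label{dip}
\Phi_n\ge-\omega_n\ \text{ on }[-n,\infty),\qquad\Phi_n(\sigma_n)\le-1/2.
\end{equation}

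If not, $-\Phi_\gamma(\sigma_n)\le\frac12\max_{[-n,\infty]}(-\Phi_\gamma/\omega_n)$ for all such $\gamma$. As in Lemma~\ref{dual}, the Hahn--Banach theorem gives a finite measure $\kappa$ on $[-n,\infty)$ with $\int\omega_n\,d\kappa\le1/2$ and
\[
\rho(s+\sigma_n)=\int\rho(s+\sigma)\,\kappa(d\sigma)\qquad\forall s>a_n.
\]
By uniqueness of the Laplace transform, the continuous function
\[
(0,\infty)\ni\lambda\mapsto\int e^{-\lambda(\sigma-\sigma_n)}\,\kappa(d\sigma)
\]
equals $1$ on the support of $\Pi$. If $\kappa$ is carried by $\{\sigma_n\}$, this function is at most $1/2$. Otherwise, it is strictly convex and takes the value $1$ at most twice. This contradiction proves the claim.

Choose the $\gamma_n$ successively according to \eqref{dip}. Along any motion, at most one $n$ has both $\chi_n^*\ne0$ and $d_n\in I_n$. Indeed, for two such indices $j<k$, \eqref{gaps} would give $d_k\ge d_j+2^{-j-3}>0$. So, at good moments, the terms of \eqref{main} with $n\ge-d(t_0)$ sum to at least $-1-2\sum\eps_n$. Hence $\VR$ and $\VL$ are finite.

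From the origin at time $0$, all delays are nonnegative, so both values are at least $-2\sum\eps_n=-1/16$. From $(2^{-n-4},2^{-n})$ at time $0$, the control $(1,0)$ costs $\Phi_n(\sigma_n)\le-1/2$. So both functions are discontinuous at the origin.
\end{proof}

We next use the following case of Deny's theorem \cite{De}. Let $\kappa$ be a finite measure on $\R$ that is not carried by a discrete subgroup. If a positive continuous $\varphi$ satisfies $\varphi(t)=\int\varphi(t+\sigma)\,\kappa(d\sigma)$ on $\R$, then $\varphi$ is a mixture of the functions $e^{-\lambda t}$ with $\lambda$ in
\[
Z_\kappa=\Big\{\lambda\in\R:\int e^{-\lambda\sigma}\,\kappa(d\sigma)=1\Big\}.
\]
By strict convexity, $Z_\kappa$ has at most two points. So $-\varphi'/\varphi$ is either a constant belonging to $Z_\kappa$ or a strictly decreasing function.

\begin{proof}[Proof of Corollary~\ref{osc}]
Let $r\le R$, and suppose that (M) holds. The measures $\mu_s$ decrease to a measure $\mu$, with $|\mu_s-\mu|\to0$. Set $c'=c-|\mu|$ and
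\[
A\varphi(t)=\varphi'(t)+\int[\varphi(t+\sigma)-\varphi(t)]\,(\nu+\mu)(d\sigma).
\]
By \eqref{eq}, $|A\rho(s)-c'\rho(s)|\le e^{RN}|\mu_s-\mu|\,\rho(s)$ for almost all $s\ge s_0$. Since $A\rho$ is continuous, $A\rho(s)/\rho(s)\to c'$.

Let $(X_\theta)$ be the L\'evy process with generator $A$ and $X_0=0$. Put $\kappa=\int_0^1e^{-c'\theta}\operatorname{Law}(X_\theta)\,d\theta$. The negative jumps of $X$ are bounded and have finite intensity. With positive probability none occurs in $[0,1]$, and then $X$ is strictly increasing there. So $\kappa$ is not carried by a countable set.

Choose $a\notin Z_\kappa$ and $b$ with $\liminf r<a<b<\limsup r$. There are intervals $[t_k,t_k']$ with $t_k\to\infty$, $r(t_k)=a$, $r(t_k')=b$, and $r\ge a$ on them. Let $\rho_k(t)=\rho(t_k+t)/\rho(t_k)$. The functions $\log\rho_k$ are nonincreasing and $R$-Lipschitz. Passing to a subsequence, we may assume that $\rho_k\to\varphi>0$ locally uniformly on $\R$.

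By dominated convergence, the integral terms of $A\rho_k$ converge locally uniformly. Since $A\rho_k\to c'\varphi$ locally uniformly, the derivatives $\rho_k'$ converge in the same way. Hence $\varphi\in C^1$, $A\varphi=c'\varphi$, and
\begin{equation}\label{rates}
r(t_k+\cdot)\to-\varphi'/\varphi\quad\text{locally uniformly.}
\end{equation}

We have $|\varphi'(t)|\le R\varphi(t)\le R(1+e^{-Rt})$, and $\sup_{\theta\le1}e^{-RX_\theta}$ is integrable. So Dynkin's formula gives $\mathbb E\varphi(t+X_\theta)=e^{c'\theta}\varphi(t)$ for $\theta\in[0,1]$. Thus Deny's theorem applies to $\varphi$ and $\kappa$. Since $-\varphi'(0)/\varphi(0)=a\notin Z_\kappa$, the function $-\varphi'/\varphi$ is strictly decreasing.

On the other hand, \eqref{rates} and $a\ne b$ show that $t_k'-t_k$ is bounded away from zero. So $-\varphi'/\varphi\ge a$ on a right neighborhood of $0$. This contradiction shows that (M) fails, and Theorem~\ref{thM} gives the rest.
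\end{proof}

\section{Examples}\label{exs}

For a periodic rate, the failure can be seen explicitly, in dimension one and for an arbitrarily small oscillation.

\begin{example}
Let $\alpha>0$, $r(t)=1+\alpha\sin^2\pi t$, and $\beta=1+\alpha/2$. Fix a small $\eta\in(0,1/2)$. For $n\ge1$, let $\Theta_n\ge0$ be smooth and supported in $|x-n|\le\eta2^{-n}$, with $\int\rho(x)\Theta_n(x)\,dx=1$. Put $\Theta=\sum\Theta_n$, and consider
\begin{gather*}
\text{Minimize }\int_0^\infty\rho(t)\big[u\Theta'(x)-\Theta(x)+e^{\beta x}(1-u)\big]\,dt\\
\text{subject to }\dot x=u,\quad u\in[-1,1].
\end{gather*}
\end{example}

The integrand equals
\[
\frac d{dt}\big[\rho(t)\Theta(x)\big]+\alpha\sin^2(\pi t)\,\rho(t)\Theta(x)+\rho(t)e^{\beta x}(1-u).
\]
Hence $\Vi(t,x)\ge-\rho(t)\Theta(x)$. The control $u=0$ has finite cost, so $\Vi$ is finite. The control $u=1$, evaluated at half-integer horizons, gives $\Vi(0,0)\le\alpha\pi^2\eta^2$.

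Now start from $x=-h$ with $0<h<1/4$. Note that $\rho(t)e^{\beta t}\ge e^{-\alpha/(4\pi)}$. If the delay $t-x$ reaches $1/2$, the last term contributes at least $c_0=\frac14e^{-\beta/2-\alpha/(4\pi)}$. Otherwise, the delay stays in $[h,1/2)$ and the motion crosses the support of every $\Theta_n$. For large $n$, during this crossing we have $\sin^2\pi t\ge\sin^2(\pi h/2)$ and $\rho(t)\ge e^{-(1+\alpha)/2}\rho(x)$. So the integral of the middle term diverges.

Thus $\Vi(0,-h)\ge c_0$, and $\Vi(0,\cdot)$ is discontinuous at $0$ once $\alpha\pi^2\eta^2<c_0$.

\medskip
The next example shows that convergence of the rate is not sufficient, and that ``nonincreasing'' cannot be replaced by ``nondecreasing'' in Theorem~\ref{thD}.

\begin{example}
Let $r\ge0$ be continuous, nondecreasing, and bounded by $R$. Suppose that it is constant on arbitrarily long intervals but is not eventually constant. Then $\rho$ is regular for none of $\Va,\Vi,\VR,\VL$.
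\end{example}

By Theorem~\ref{thM}, it suffices to rule out (M). Suppose that (M) holds with $N,s_0$. Take a maximal interval $[a,b]$ on which $r$ equals a constant $\beta$, with $a\ge s_0$ and $b-a>N+1$. Let $\Theta\ge0$ be smooth and positive exactly on $(b-1,b)$, and let $\gamma=\Theta'-\beta\Theta$. For $\sigma\ge-N$, integration by parts gives
\[
G_\gamma(s,\sigma)=\rho(s+\sigma)\Theta(s)+\int_{s_0}^s\rho(\xi+\sigma)\big[r(\xi+\sigma)-\beta\big]\Theta(\xi)\,d\xi\ge0.
\]
Moreover, $\Phi_\gamma(0)=0$, and $e^{R\sigma}\Phi_\gamma(\sigma)$ is positive and nondecreasing for $\sigma>0$. Hence $p_M(\gamma(\cdot-\sigma))\le(1+R)\Phi_\gamma(\sigma)$ for $\sigma\ge0$. Lemma~\ref{dual}(1) gives $\Phi_\gamma'\le C(1+R)\Phi_\gamma$ on $\Rp$. By Gronwall's inequality, $\Phi_\gamma$ vanishes there, a contradiction.

\begin{example}
Some increasing rates are admissible. The pseudo-exponential function $\rho(t)=(1+kt)e^{-\lambda t}$ of \cite{EP}, with $0<k\le\lambda$, has a bounded increasing rate and satisfies
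\[
\rho'(s)+e^{-\lambda}\rho(s-1)=(1-\lambda)\rho(s)\qquad(s\ge1).
\]
So (E) holds, and $\rho$ is regular for $\Va$, $\VR$, and $\VL$.
\end{example}

\end{document}
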